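# The sharp Sobolev threshold for the fifth-order KP equation with localized feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fifth-order Kadomtsev–Petviashvili equation on $\mathbb T_x\times\mathbb R_y$ with the feedback $GD_x^5G$ of Capistrano-Filho and Nascimento, for real data in $H^s_xL^2_y$ with zero mean in $x$. For every smooth cutoff $g\ge0$ of integral one, we find the Sobolev exponent $s_*$ at which stabilization breaks down. For $s<s_*$, arbitrarily small smooth data become arbitrarily large in arbitrarily short time. For $s>s_*$, the system is globally well posed, small solutions decay exponentially, and local exact controllability holds. The exponent depends on the KP type and on the order of vanishing of $g$. If $g$ vanishes on an interval, it equals $-3/2$ for KP-II and $-5/4$ for KP-I. Below these two values, norm inflation of smooth solutions persists under any force that vanishes on a given vertical strip and does not increase the $L^2$ norm. The endpoint $s=s_*$ is not decided.

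## 1. Introduction

This paper concerns real solutions, with zero mean in $x$, of
$$\partial_tu+\beta\partial_x^5u+\gamma\partial_x^{-1}\partial_y^2u+u\partial_xu=F,\qquad u(0)=u_0,\tag{1.1}$$
on $\Omega=\mathbb T\times\mathbb R$. Here $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\beta\neq0$ and $\gamma=\pm1$. The equation is of type KP-I if $\beta\gamma>0$ and of type KP-II if $\beta\gamma<0$.

### 1.1. Background and motivation

Localized feedbacks containing derivatives were used by Linares and Rosier [LR] for the Benjamin–Ono equation and by Flores and Smith [FS] for fifth-order KdV. Capistrano-Filho and Nascimento [CN] brought this approach to (1.1). They state small-data stabilization and local exact controllability for $s>2$, and ask in their Remark 1.1 what happens for $0\le s\le2$. For third-order KP equations, control from a vertical strip was studied in [RS, Su].

When $F=0$, Grünrock, Panthee and Silva [GPS] proved local well-posedness in $H^s_xL^2_y$ for $s>-7/8$ in the KP-II case, and Saut and Tzvetkov [ST] treated KP-I. For norm inflation in undamped KdV and KP equations, see [Ca]. Dissipation with constant coefficients is known to lower well-posedness thresholds [MR, MV]. We determine the threshold when the dissipation may vanish on part of the domain.

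### 1.2. Analytical framework and the critical exponent

Let $0\le g\in C^\infty(\mathbb T)$ with $\int g=1$. Let $D^r=D_x^r$ have symbol $|k|^r$ for $k\ne0$ and annihilate constants. Put
$$Gf=g\Big(f-\int_{\mathbb T}gf\,dx\Big),\qquad B=D^{5/2}G .$$
The closed-loop system of [CN] is
$$\partial_tu+\beta\partial_x^5u+\gamma\partial_x^{-1}\partial_y^2u+u\partial_xu+B^*Bu=0,\qquad u(0)=u_0.\tag{1.2}$$

We write $\|\cdot\|$ for the $L^2$ norm and $\|u\|_s=\|D^su\|$. The space $\mathcal H^s_0$ consists of the elements of $H^s_xL^2_y$ with zero mean in $x$. Likewise, $H^\infty_0$ is the mean-zero subspace of $\bigcap_rH^r(\Omega)$.

Let $m\in\{0,2,4,\dots,\infty\}$ be the largest order of vanishing of $g$. Thus $m=0$ when $g>0$ everywhere, and $m=\infty$ when $g$ has a flat zero, for instance when it vanishes on an interval. Define
$$s_*=\begin{cases}-\dfrac{15}8,&m=0,\\[2mm]-\dfrac32-\dfrac1{8m+2},&m\ge2,\ \text{KP-II},\\[2mm]-\dfrac54-\dfrac3{8m+4},&m\ge2,\ \text{KP-I}.\end{cases}$$
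For $m=\infty$, all exponents depending on $m$ are read as limits.

### 1.3. Main results

The first result shows that the origin is unstable below $s_*$.

**Theorem 1.1.** *Let $s<s_*$ and $R\ge1$. There is a real $u_0\in H^\infty_0$ such that the global smooth solution of (1.2) satisfies*
$$\|u_0\|_s\le R^{-1},\qquad\sup_{0\le t\le1/R}\|u(t)\|_s\ge R.\tag{1.3}$$

The second shows that this obstruction is sharp. The spaces $Y^{s,b}_T$ are defined in Section 2.

**Theorem 1.2.** *Let $s>s_*$, and let $b<1/2$ be close enough to $1/2$.*

1. *For each real $u_0\in\mathcal H^s_0$, (1.2) has a solution $u\in C([0,\infty);\mathcal H^s_0)$. On each $[0,T]$ it is the unique mild solution in $Y_T^{s,b}$ and is a locally Lipschitz function of $u_0$. Data in $H_0^\infty$ give solutions in $C^1([0,\infty);H_0^\infty)$.*
2. *There are $\delta,c,C>0$ such that $\|u_0\|_s\le\delta$ implies $\|u(t)\|_s\le Ce^{-ct}\|u_0\|_s$ for all $t\ge0$.*
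3. *Let $T>0$. For sufficiently small real $u_0,u_1\in\mathcal H^s_0$ there is $q\in L^2(0,T;\mathcal H^s_0)$, of norm at most $C_T(\|u_0\|_s+\|u_1\|_s)$, such that (1.2) with right-hand side $B^*q$ has a solution in $C([0,T];\mathcal H^s_0)$ with $u(T)=u_1$.*

Finally, once a strip is left free, no other dissipative feedback lowers the threshold, whether it is nonlinear, time dependent or of higher order.

**Theorem 1.3.** *Let $I\subset\mathbb T$ be a nonempty open interval and let $R\ge1$. Suppose $s<-3/2$ for KP-II, or $s<-5/4$ for KP-I. There is a real $u_0\in H_0^\infty$ such that (1.3) holds for every real solution $u\in C^1([0,1/R];H^\infty_0)$ of (1.1) for which $F=0$ on $I\times\mathbb R$ and $\|u(t)\|\le\|u_0\|$ at all times.*

**Remark 1.1.**

a. The spaces $X_{s,0}$ of [CN] are defined by isotropic norms, but the estimates there are carried out in $\mathcal H^s_0$; see the proof of their Lemma 4.1. In this scale, Theorem 1.2 answers their question affirmatively.

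b. We use no result of [CN]. The inequality $\|Bu\|^2\ge c\|u\|_{5/2}^2-C\|u\|^2$, invoked in the proof of their Proposition 2.3, fails as soon as $g$ has a zero, as (5.3) below shows. This is why our solution class differs from theirs.

### 1.4. Heuristics and new ingredients

A packet of frequency $N$ and width $1/K$, placed at a zero of order $m$, is damped at rate $N^5K^{-2m}$. For KP-II it leaves this position at rate $KN^4$. For KP-I the longitudinal group velocity can vanish, as exploited by Sun [Su], and the packet then only spreads, at rate $K^2N^3$. Balancing damping against escape fixes $K$. During its lifetime the packet forces a wave of frequency $K$, a high-to-low transfer of the kind used in [BT]. The exponent $s_*$ is where this wave becomes comparable in $\mathcal H^s_0$ to a packet of unit norm.

For the positive result we use Bourgain spaces [Bo] whose weight includes a damping rate, following Molinet and Ribaud [MR]. Two further ingredients are needed.

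- **A resolvent estimate with a modulation weight.** The feedback has the same order as the dispersion, so it is not a perturbation. We reduce it to a Schrödinger equation with a large absorbing potential. Bounds in $L^2$ for such equations are known from damped waves [BH, LL, DK]. Lemma 3.1 also controls the modulation, and it allows an arbitrary zero set.
- **Resonance excludes trapping.** In a resonant KP-I interaction, the two highest frequencies cannot both have vanishing longitudinal group velocity. Lemma 4.1 quantifies the extra damping that results.

### 1.5. Outline

Section 2 contains preliminaries and Section 3 the linear estimates. Well-posedness is proved in Section 4, Theorems 1.1 and 1.3 in Section 5, and stabilization and controllability in Section 6. Section 7 lists what remains open.

## 2. Preliminaries: weights, commutators and sublevel sets

### 2.1. Spaces adapted to the feedback

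We identify functions of the Fourier variables $(\tau,k,\eta)$ with multipliers. Put $\alpha=2m/(2m+1)$ and
$$\omega=\beta k^5+\gamma\frac{\eta^2}k,\qquad p=\tau+\omega,\qquad w=|p|+\Gamma,$$
$$\Gamma=|k|^{3+\frac2{m+1}}+|k|^5\min\Big(1,\frac{|\partial_k\omega|}{|k|^5}\Big)^{\alpha}.$$
When $m=0$ we simply take $\Gamma=|k|^5$. The linear part of (1.2) is $\partial_t+\mathcal A$, where $\mathcal A=i\omega+B^*B$.

Let $\|u\|_{Y^{s,b}}=\|w^bD^su\|_{L^2(\mathbb R\times\Omega)}$, and let $Y_T^{s,b}$ be the subspace of functions vanishing for $t\notin[0,T]$. Solutions on $[0,T]$ are extended by zero. From now on $1/3<b<1/2$. Since $w\ge|k|^3$, we have $Y^{s,b}\subset L^2_t\mathcal H_0^{s+1}$.

Indicators of time intervals are uniformly bounded multipliers on $Y^{s,b}$, because they are so on $L^2(\mathbb R)$ and $\dot H^b(\mathbb R)$. Moreover,
$$\|u\|_{Y^{s,b'}}\lesssim T^{b-b'}\|u\|_{Y^{s,b}},\qquad u\in Y_T^{s,b},\quad0\le b'\le b.\tag{2.1}$$
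For $b'=0$ this follows from the Hölder and Sobolev inequalities in $t$, and the other cases follow by interpolation.

### 2.2. The dissipation norm

For smooth mean-zero $u$ on $\mathbb T$, put $\mathcal D(u)=\|gD^{5/2}u\|+\|u\|_{1/2}$. Write $B_s=D^sBD^{-s}$. Since $g\ge0$, Taylor's formula gives
$$|g'|^2\lesssim g,\qquad g(x')\lesssim g(x)+|x-x'|^2.\tag{2.2}$$

**Lemma 2.1.** *Uniformly for $a(k)$ in a bounded set of symbols of order $r$,*
$$\|[a,g]D^{5/2-r}u\|^2\lesssim\mathcal D(u)\|u\|_{1/2}.\tag{2.3}$$
*Consequently, for each $s\in\mathbb R$,*
$$\|B_su\|+\|u\|_{1/2}\sim\mathcal D(u),\qquad\operatorname{Re}\langle B_su,B_{-s}u\rangle\ge c\mathcal D(u)^2-C\|u\|_{1/2}^2.\tag{2.4}$$

*Proof.* By the symbolic calculus, $[a,g]D^{-r}$ equals $\big(ka'(k)|k|^{-r}\big)g'\partial_x^{-1}$ modulo an operator of order $-2$. Let $\Phi=\partial_x^{-2}D^{5/2}u$, so that $\|\Phi\|=\|u\|_{1/2}$. The left side of (2.3) is then $O(\|g'\Phi'\|^2+\|\Phi\|^2)$. By (2.2),
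$$\|g'\Phi'\|^2\lesssim\int g|\Phi'|^2=-\operatorname{Re}\int g\Phi''\overline\Phi+\frac12\int g''|\Phi|^2\lesssim\mathcal D(u)\|\Phi\|.$$
This proves (2.3). The operator $G-g$ is smoothing, so taking $a=D^{s+5/2}$ gives $\|B_su-gD^{5/2}u\|^2\lesssim\mathcal D(u)\|u\|_{1/2}$. Young's inequality now yields (2.4). ∎

### 2.3. Sublevel sets

If $2\le m<\infty$, then $g$ has finitely many zeros and dominates a multiple of the $m$-th power of the distance to them. Hence, for intervals $I$ of length at most $2\pi$,
$$|\{g\le t\}|\lesssim t^{1/m},\qquad|I|\lesssim\Big(\int_Ig^2\Big)^{1/(2m+1)}.\tag{2.5}$$
For $m=\infty$ both right sides are read as $1$, and the bounds are trivial.

We also use the two-term case of the Turán–Nazarov inequality [Na]. If $\mathsf e=c_1e^{i\xi_1x}+c_2e^{i\xi_2x}$ with $\xi_1,\xi_2$ real, then for every interval $I$ and every $\delta>0$,
$$|\{x\in I:|\mathsf e(x)|<\delta\sup\nolimits_I|\mathsf e|\}|\le C\delta|I|,\tag{2.6}$$
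where $C$ is an absolute constant.

## 3. Linear theory: Resolvent and semigroup estimates

### 3.1. A second-order model

**Lemma 3.1.** *Let $m\ge2$, $N\ge1$, $0<A\le N$ and $k_0,E\in\mathbb R$. Suppose $\kappa:=\max(E,0)^{1/2}\lesssim N$. Put*
$$V=A(g+N^{-2}),\qquad P=(k-k_0)^2-E,$$
$$\nu=\kappa+A^{\frac1{m+1}},\qquad\mu=A^2\min(1,\nu/A^2)^\alpha,\qquad\rho=|P|+\mu.$$
*If $U,f$ are trigonometric polynomials, $h\in L^2(\mathbb T)$ and $PU=f+Vh$, then for each $\varepsilon>0$,*
$$\|\rho^{1/2}U\|\lesssim_\varepsilon N^\varepsilon\mathcal Q,\qquad\mathcal Q:=\|\rho^{-1/2}f\|+\|h\|+\|VU\|.$$

*Proof.* Multiply $U,f,h$ by $e^{-ik_0x}$. Their frequencies become $\xi=k-k_0$, and $P=-\partial_x^2-E$.

**Step 1.** *The case $A^2\le2\pi\nu$.* Here $\mu\sim A^2\lesssim1+\kappa$, so $\|\rho^{-1/2}PU\|\lesssim\mathcal Q$. Let $U_0$ be the part of $U$ with $||\xi|-\kappa|<1/2$. It has at most two frequencies. At all other frequencies $|P|\gtrsim1+\kappa\gtrsim\mu$, whence $A\|U-U_0\|\lesssim\mathcal Q$. By (2.6),
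$$A\|U_0\|\lesssim\|VU_0\|\lesssim\|VU\|+A\|U-U_0\|\lesssim\mathcal Q.$$
We conclude from $\|\rho^{1/2}U\|\le\|\rho^{-1/2}PU\|+\mu^{1/2}\|U\|$.

From now on $A^2>2\pi\nu$, so $A,\nu\ge1$. Set $\ell=(\nu/A^2)^{1/(2m+1)}\le1$, so that $\mu=\nu/\ell$. With $P_-=\max(-P,0)$, we have
$$\|\rho^{1/2}U\|^2=\langle PU,U\rangle+2\|P_-^{1/2}U\|^2+\mu\|U\|^2,\qquad|\langle PU,U\rangle|\le\mathcal Q\|\rho^{1/2}U\|+\mathcal Q^2.\tag{3.1}$$

**Step 2.** *The case $\kappa\le c_0\nu$, with $c_0$ small.* Now $\nu\ell\sim1$ and $\mu\sim\nu^2$. Partition $\mathbb T$ into intervals of length comparable to $\ell$, using a single interval if $m=\infty$. By (2.5), the mean of $V^2$ on each is $\gtrsim\mu$. Poincaré's inequality on these intervals gives
$$\mu\|U\|^2\lesssim\|U'\|^2+\|VU\|^2\le|\langle PU,U\rangle|+\kappa^2\|U\|^2+\mathcal Q^2.$$
For small $c_0$ the middle term is absorbed. Since $P_-\le\kappa^2\lesssim\mu$, (3.1) finishes this case.

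**Step 3.** *A pointwise bound when $\kappa>c_0\nu$.* Take an integer $n\sim N^\varepsilon$ and a degree $d\ge2/\varepsilon$. If the constant in the choice of $n$ is large, Taylor's formula approximates $g$ to within $N^{-2}/2$ on every interval of length at most $2\pi/n$. On such an interval, $V$ therefore lies within a factor $2$ of a polynomial of degree at most $d$.

Given $x_0$, choose $I=[x_0,x_1]$ with $\int_IV^2=\kappa$. Since $\int_{\mathbb T}V^2\ge A^2/2\pi>\kappa$, we have $|I|\le2\pi$. Then (2.5) gives $|I|\lesssim\ell\sim\kappa/\mu$.

On $I$, the operator $\mathcal Jv=-\kappa^{-1}\int_{x_0}^x\sin(\kappa(x-x'))v(x')\,dx'$ is a right inverse of $P$, and $|\mathcal J(Vh)|\le\kappa^{-1/2}\|h\|$. Solve $PU_f=f$ by applying $\mathcal J$ to the modes with $|P|\le\mu$ and dividing the others by $P$. There are $O(\mu/\kappa)$ modes of the first kind. By Cauchy–Schwarz,
$$\sup_I|U_f|^2\lesssim\Big(\frac\mu\kappa\cdot\mu\frac{|I|^2}{\kappa^2}+\sum_{|P|>\mu}\frac1{|P|}\Big)\|\rho^{-1/2}f\|^2\lesssim\frac{\log(2+N)}\kappa\mathcal Q^2.$$
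Thus on $I$ we have $\kappa|U-\mathsf e|^2\lesssim n\mathcal Q^2$, for some combination $\mathsf e$ of $e^{\pm i\kappa x}$.

Split $I$ into $n$ equal parts. Equivalence of norms on polynomials gives $\sup_IV^2\lesssim n\kappa/|I|$. For $\delta=c/n$ with $c$ small, the exceptional set in (2.6) therefore carries at most half of $\int_IV^2$. Hence
$$\kappa\sup_I|\mathsf e|^2\lesssim n^2\int_IV^2|\mathsf e|^2\lesssim n^3\mathcal Q^2.$$
As $x_0$ was arbitrary,
$$\kappa\|U\|_\infty^2\lesssim n^3\mathcal Q^2.\tag{3.2}$$
By (2.5), $|\{V^2\le\mu\}|\lesssim\ell$. It follows that
$$\mu\|U\|^2\lesssim\|VU\|^2+\mu\ell\|U\|_\infty^2\lesssim n^3\mathcal Q^2.\tag{3.3}$$

**Step 4.** *Modulations when $\kappa>c_0\nu$.* For $L\in\{\mu,2\mu,4\mu,\dots\}$ with $L\le\kappa^2$, let $Q_L$ project onto $\{L\le P_-<2L\}$. These frequencies satisfy $|\xi|\le\kappa$. Put $\delta=L/\kappa\le\kappa$.

The piecewise polynomial approximation gives a union $\mathcal O$ of $O(n)$ intervals such that $V^2\le4L$ on $\mathcal O$ and $V^2\ge L/4$ off $\mathcal O$. Choose a smooth $0\le\chi\le1$, supported in $\mathcal O$, with
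$$|\chi'|\lesssim\delta,\qquad|\chi''|\lesssim\delta^2,\qquad|\mathcal O\cap\{\chi\ne1\}|\lesssim n/\delta.$$
Then $L\|(1-\chi)U\|^2\lesssim\mathcal Q^2+n\kappa\|U\|_\infty^2$. For the remaining part we use
$$P(\chi U)=\chi f+\chi Vh-2(\chi'U)'+\chi''U.$$

If $\varphi=Q_L\varphi$, Leibniz' rule gives $\|\rho(\chi\varphi)\|\lesssim L\|\varphi\|$, and so $\|\rho^{1/2}(\chi\varphi)\|\lesssim L^{1/2}\|\varphi\|$. By duality, $\|Q_L(\chi f)\|\lesssim L^{1/2}\mathcal Q$. Also $\|\chi Vh\|\lesssim L^{1/2}\mathcal Q$. After applying $Q_L$, the last two terms have norm $O\big(\kappa\delta(n/\delta)^{1/2}\|U\|_\infty\big)$. Together with (3.2), these bounds give
$$L\|Q_LU\|^2\lesssim\mathcal Q^2+n\kappa\|U\|_\infty^2\lesssim n^4\mathcal Q^2.$$
Sum over the $O(\log(2+N))$ values of $L$, and use (3.1) and (3.3). This gives $\|\rho^{1/2}U\|^2\lesssim n^5\mathcal Q^2$, which suffices since $\varepsilon$ is arbitrary. ∎

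### 3.2. The closed-loop resolvent

For fixed $\eta$, the operator $\mathcal A$ acts on mean-zero functions on $\mathbb T$. It is elliptic, with principal symbol $i\beta k^5+g^2|k|^5$. Its adjoint is obtained by changing $(\beta,\gamma)$ to $(-\beta,-\gamma)$, and both operators are accretive. So $\mathcal A$, with domain $H^5$, has compact resolvent, and $\mathcal S(t)=e^{-t\mathcal A}$ is a contraction semigroup preserving smoothness.

**Proposition 3.2.** *Let $s\in\mathbb R$. If $u\in C^\infty(\mathbb T)$ has mean zero and $(i\tau+\mathcal A)u=f$, then, uniformly in $(\tau,\eta)\in\mathbb R^2$,*
$$\|w^bu\|_s+\|Bu\|_s\lesssim\|w^{-b}f\|_s.\tag{3.4}$$

*Proof.* **Step 1.** *Conjugation.* Put $v=D^su$. By (2.4), $|\langle D^sB^*Bu,\varphi\rangle|\lesssim\mathcal D(v)\mathcal D(\varphi)$. The Hahn–Banach theorem gives $D^sB^*Bu=D^{5/2}(gh)+D^{1/2}h_1$ with $\|h\|+\|h_1\|\lesssim\mathcal D(v)$. Hence
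$$ipv=f_1-D^{5/2}(gh),\qquad\|w^{-1/2}f_1\|+\|h\|\lesssim\mathcal M:=\|w^{-b}f\|_s+\mathcal D(v).\tag{3.5}$$
We claim that
$$\|w^bv\|\lesssim\mathcal M.\tag{3.6}$$
If $m=0$, this follows from $\|w^{1/2}v\|\le\|w^{-1/2}pv\|+\|v\|_{5/2}$ and $\|v\|_{5/2}\lesssim\mathcal D(v)$. In Steps 2 and 3 we assume $m\ge2$.

**Step 2.** *Factorization.* For dyadic $N\ge1$, put $Z=N^{-2}(|\tau|+N^5+\eta^2/N)$ and $A^2=N^5/Z\le N^2$. The polynomials
$$zp(Nz)/(ZN^2)=c_1z^6+c_2z+c_3$$
lie in a compact family of nonzero real polynomials. None has a triple zero at $z\ne0$, as one sees from the second derivative.

Factor out the zeros near a given point, and complete this factor to degree two with a power of $z$. By compactness, on every subinterval of $\{1/2\le|z|\le2\}$ of a fixed small length we obtain
$$p(k)=ZP(k)\vartheta(k/N),\qquad P=(k-k_0)^2-E.$$
Here $k_0=O(N)$ and $E=O(N^2)$ are real, and $\vartheta^{\pm1}$ are uniformly bounded with all their derivatives.

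In the notation of Lemma 3.1, we have on this frequency block
$$w\lesssim Z\rho.\tag{3.7}$$
Indeed, $|p|\lesssim Z|P|$ and $|\partial_k\omega|\lesssim Z(\kappa+|P|^{1/2})$. Therefore
$$\Gamma/Z\lesssim A^2N^{-\frac{2m}{m+1}}+A^2\min\big(1,(\kappa+|P|^{1/2})/A^2\big)^\alpha.$$
The first term is at most $\mu$, because $N\ge\max(1,A)$. The second is $O(\mu)$ if $|P|^{1/2}\le\nu$. Otherwise $|P|^{1/2}\ge A^{1/(m+1)}$, and it is $O(A^{2-2\alpha}|P|^{\alpha/2})=O(|P|)$.

**Step 3.** *Application of the model.* Let $\psi(z)$ be a smooth cutoff to one of these intervals, with $z=k/N$, and put $U=A^{-1}\psi D^{5/2}v$. By (3.5),
$$PU=-iZ^{-1/2}\frac{|z|^{5/2}\psi}{\vartheta}f_1+iA\frac{|z|^5\psi}\vartheta(gh).$$
The last multiplier has kernel $O(N(1+N|x|)^{-4})$. By (2.2), the last term therefore equals $Vh_2$ with $\|h_2\|\lesssim\|h\|$. By (2.3) with $a=\psi(k/N)$, we have $\|VU\|\lesssim\mathcal D(v)$.

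Lemma 3.1 and (3.7) now give $\|w^{1/2}\psi v\|\lesssim N^\varepsilon\mathcal M$. Since $w^b\lesssim N^{3b-3/2}w^{1/2}$ on the block, we may sum over a partition of unity and over $N$. This proves (3.6).

**Step 4.** *Removal of the lower-order term.* Pair the equation with $D^{2s}u$ and take real parts. By (2.4),
$$\mathcal D(v)^2\lesssim\|w^{-b}f\|_s\|w^bv\|+\|v\|_{1/2}^2.$$
Together with (3.6), this gives
$$\|w^bu\|_s+\|Bu\|_s\lesssim\|w^{-b}f\|_s+\|u\|_{s+1/2}.\tag{3.8}$$
It thus suffices to bound the first term of (3.4).

Suppose this bound fails for $s=0$. Then there are $\tau_n,\eta_n,u_n$ with $\|w_n^bu_n\|=1$ and $\|w_n^{-b}f_n\|\to0$. A subsequence of $u_n$ converges in $H^{1/2}$, and its limit $u$ is nonzero by (3.8). Since $\|Bu_n\|^2=\operatorname{Re}\langle f_n,u_n\rangle\to0$, we have $Gu=0$. So $u$ is constant on $\{g>0\}$.

For each fixed $k$, the equation gives $|p_n(k)\widehat u_n(k)|=o(1)(1+|p_n(k)|)^b$. Hence $p_n(k)\to0$ whenever $\widehat u(k)\ne0$. The polynomials $kp_n(k)$ have degree six and leading coefficient $\beta$, so they cannot tend to zero at seven points. Thus $u$ is a trigonometric polynomial of mean zero that is constant on an open set. This forces $u=0$, a contradiction.

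For $s>0$, use (3.8), the case $s=0$, and $\|u\|_{s+1/2}\le\varepsilon\|u\|_{s+1}+C_\varepsilon\|u\|$. For $s<0$, use duality, since the adjoint of $i\tau+\mathcal A$ has the same form and the same weight $w$. ∎

### 3.3. Semigroup estimates

**Proposition 3.3.** *Let $s\in\mathbb R$. The solution of $\partial_tu+\mathcal Au=f+B^*q$ for $t>0$, with $u(0)=u_0$, is continuous in $\mathcal H^s_0$. Extended by zero to $t<0$, it satisfies*
$$\sup_t\|u(t)\|_s+\|u\|_{Y^{s,b}}\lesssim\|u_0\|_s+\|f\|_{Y^{s,-b}}+\|q\|_{L^2_t\mathcal H^s_0}.\tag{3.9}$$
*Moreover, $\|\mathcal S(t)u_0\|_s\le Ce^{-ct}\|u_0\|_s$. Both estimates also hold uniformly for each fixed $\eta$.*

*Proof.* By Plancherel's theorem and density, we may fix $\eta$ and take smooth data, with $f,q$ compactly supported in time.

A contraction semigroup on a Hilbert space is exponentially stable if its resolvent exists and is bounded on the imaginary axis [Pr]. By Proposition 3.2, this applies to $\mathcal S(t)$. So $v(t)=\int_{-\infty}^t\mathcal S(t-t')f(t')\,dt'$ decays in every Sobolev norm, and we may take its Fourier transform in time. Estimate (3.4) gives
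$$\|v\|_{Y^{s,b}}+\|Bv\|_{L^2_tH^s}\lesssim\|f\|_{Y^{s,-b}}.$$
The energy identity and (2.4) then give
$$\|v(t)\|_s^2\lesssim\|v\|_{L^2_tH^{s+1/2}}^2+\|f\|_{Y^{s,-b}}\|1_{(-\infty,t)}v\|_{Y^{s,b}}\lesssim\|f\|_{Y^{s,-b}}^2.$$

The same bounds hold for the backward adjoint problem, with $-s$ in place of $s$. The duals of its bounds on $v(0)$ and $Bv$ are the $Y^{s,b}$ bounds for the contributions of $u_0$ and $q$. One more use of the energy identity gives the supremum in (3.9). The new term there is $O(\|q\|_s\mathcal D(D^su))$, which is absorbed by (2.4).

Finally, $t\|\mathcal S(t)u_0\|_s^2\lesssim\int_0^t\|\mathcal S(t')u_0\|_s^2\,dt'\lesssim\|u_0\|_s^2$. The semigroup property turns this into uniform exponential decay. ∎

## 4. Nonlinear theory: Well-posedness above the threshold

### 4.1. Resonances and bilinear estimates

Put $\lambda=N^{1/(2m+1)}$ for KP-II and $\lambda=N^{1/(m+1)}$ for KP-I. Define
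$$\Theta(K,N)=\begin{cases}K^{3/4}N^{-15/4},&m=0,\\K^{3/4}(K+\lambda)^{-1/4}\lambda^{-1/2}N^{-3},&m\ge2,\ \text{KP-II},\\K^{1/2}(1+K/\lambda)^{-\alpha/2}\lambda^{-1}N^{-5/2},&m\ge2,\ \text{KP-I}.\end{cases}$$

**Lemma 4.1.** *Let $f_j\ge0$ be functions of $\zeta_j=(\tau_j,k_j,\eta_j)$, supported where $w\sim L_j$, and put $L=\max L_j$. Let $J$ be the integral of $f_1f_2f_3$ over*
$$\zeta_1+\zeta_2+\zeta_3=0,\qquad K\sim|k_3|\le|k_1|,|k_2|\sim N.$$
*Then*
$$J\lesssim\min\big(\Theta(K,N),K^{3/4}L^{-1/4}\big)\prod_jL_j^{1/2}\|f_j\|.$$

*Proof.* Assume $L_1\ge L_2$ and put $L'=\max(L_2,L_3)$. With $\sigma_j=\eta_j/k_j$, a direct computation gives
$$\mathcal R:=\sum_jp(\zeta_j)=\frac{k_1k_2}{k_3}\Big(5\beta k_3^2(k_1^2+k_1k_2+k_2^2)-\gamma(\sigma_1-\sigma_2)^2\Big).\tag{4.1}$$

Fix $\zeta_1$. There are $O(K)$ choices of $k_2$. Suppose that for each of them $\eta_2$ is confined to a set of measure at most $\mathfrak h$. The variable $\tau_2$ then ranges over a set of length $O(\min(L_2,L_3))$. By Cauchy–Schwarz,
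$$J\lesssim\mathcal T\prod_jL_j^{1/2}\|f_j\|,\qquad\mathcal T=\Big(\frac{K\mathfrak h}{L_1L'}\Big)^{1/2}.$$
We have $|\mathcal R-p(\zeta_1)|\lesssim L'$ and $|\partial_{\eta_2}^2\mathcal R|\sim1/K$. So we may always take $\mathfrak h\lesssim(KL')^{1/2}$, which gives
$$\mathcal T\lesssim K^{3/4}L^{-1/4}L_2^{-1/2}.\tag{4.2}$$
This proves the second bound in the minimum.

If $m=0$, then $L\ge L_2\gtrsim N^5$. For KP-II with $m\ge2$, we have $|\partial_k\omega|\gtrsim k^4$, so $L_2\gtrsim\lambda N^4$, while (4.1) gives $L\gtrsim KN^4$. In both cases (4.2) suffices.

It remains to treat KP-I with $m\ge2$. For $|k|\sim N$ and $0\le r\lesssim N$, the definition of $\Gamma$ shows that
$$|\partial_k\omega|\gtrsim rN^3\quad\Longrightarrow\quad\Gamma\gtrsim\lambda^2N^3(1+r/\lambda)^\alpha.\tag{4.3}$$

**Case 1.** *$L\le c_0KN^4$, with $c_0$ small.* Put $c_*=(5\beta/\gamma)^{1/2}$ and $\bar k=\max(|k_1|,|k_2|)$. Since $|k_3|$ is the smallest frequency, $k_1k_2<0$ and $|k_1|+|k_2|\ge\frac32\bar k$. Using (4.1) for the first two inequalities, we find
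$$KN\lesssim|\sigma_1-\sigma_2|\le\tfrac54c_*|k_3|\bar k,\qquad c_*|k_1^2-k_2^2|\ge\tfrac32c_*|k_3|\bar k.$$
So $\big|c_*k_j^2-|\sigma_j|\big|\gtrsim KN$ for $j=1$ or $j=2$. Since $|\partial_k\omega|=|c_*^2k^4-\sigma^2|$, (4.3) gives $L_1\gtrsim\lambda^2N^3(1+K/\lambda)^\alpha$.

Also $|\partial_{\eta_2}\mathcal R|\sim N^2$, so $\mathfrak h\lesssim L'/N^2$. Hence $\mathcal T\lesssim K^{1/2}N^{-1}L_1^{-1/2}\lesssim\Theta$.

**Case 2.** *$L>c_0KN^4$.* If $L_2\ge c_1\lambda^2N^3(1+K/\lambda)^\alpha$, use (4.2). Otherwise, for $c_1$ small, we have $K\ge\lambda$ and $L_2=\lambda^2N^3(r/\lambda)^\alpha$ for some $r\ll K$.

By (4.3), $|\partial_k\omega(k_2,\eta_2)|\lesssim rN^3\ll N^4$. This confines $\eta_2$ to a set of measure $\mathfrak h\lesssim rN^2$. Since $L_1L'\ge LL_2$,
$$\mathcal T\lesssim r^{1/2}N^{-1}L_2^{-1/2}=r^{1/2}(r/\lambda)^{-\alpha/2}\lambda^{-1}N^{-5/2}.$$
The right side is nondecreasing in $r$, so it is $O(\Theta)$. ∎

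**Proposition 4.2.** *For $s>s_*$ there is $b_0\in(1/3,1/2)$ such that*
$$\|\partial_x(uv)\|_{Y^{s,-b_0}}\lesssim\|u\|_{Y^{s,b_0}}\|v\|_{Y^{s,b_0}}.\tag{4.4}$$

*Proof.* We first check that
$$K^{1+s_*}N^{-2s_*}\Theta(K,N)\lesssim1.\tag{4.5}$$
For $m=0$ the left side is $K^{-1/8}$. For $m\ge2$ it is largest, up to a constant, at $K=\lambda$. This is because $0<\frac74+s_*\le\frac14$ for KP-II, and $0<\frac32+s_*\le\frac14<\frac\alpha2$ for KP-I. Its values at $K=\lambda$ are comparable to $\lambda^{1+s_*}N^{-2s_*-3}$ and $\lambda^{1/2+s_*}N^{-2s_*-5/2}$, respectively. Both equal $1$ by the definition of $s_*$.

Now dualize (4.4) and decompose dyadically. The derivatives contribute $K^{1+s}N^{-2s}$ if the output has the lowest frequency, and $NK^{-s}$ otherwise. Put $\sigma=\min(s-s_*,1)$. By (4.5) and $s_*\le-5/4$,
$$K^{1+s}N^{-2s}\Theta\lesssim N^{-\sigma},\qquad NK^{-s}\Theta\lesssim K^{-\sigma}(K/N)^{3/2}\lesssim N^{-\sigma}.$$
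Take a geometric mean with the second bound in Lemma 4.1. With exponent $1/2$ on each weight $w$, every block then has norm $O(N^{-\sigma/2}L^{-\varepsilon})$ for some $\varepsilon>0$. Replacing $1/2$ by $b_0$ costs at most $L^{3(1/2-b_0)}$. For $b_0$ close to $1/2$, the blocks are summable. ∎

### 4.2. Global well-posedness: Proof of Theorem 1.2(1)

Fix $b\in(b_0,1/2)$. By (2.1), (3.9) and (4.4), the map
$$u\mapsto1_{[0,T]}\Big(\mathcal S(t)u_0-\frac12\int_0^t\mathcal S(t-t')\partial_x(u^2)\,dt'\Big)\tag{4.6}$$
is a contraction on a ball of $Y_T^{s,b}$, for some $T=T(\|u_0\|_s)>0$. The same estimates give continuity in time, uniqueness in $Y_T^{s,b}$ and Lipschitz dependence.

The proof of (4.4) used only absolute values of Fourier transforms. For $r\ge0$, the weight $\mathcal W=|k|^r+\langle\eta\rangle^r$ is subadditive up to a constant. Hence
$$\|\mathcal W\partial_x(uv)\|_{Y^{s,-b_0}}\lesssim\|\mathcal Wu\|_{Y^{s,b_0}}\|v\|_{Y^{s,b_0}}+\|u\|_{Y^{s,b_0}}\|\mathcal Wv\|_{Y^{s,b_0}}.$$
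Proposition 3.3 also holds with this weight. So higher regularity persists as long as $\|u(t)\|_s$ stays bounded, and the same $b_0$ serves for all larger $s$.

The $L^2$ norm of a smooth real solution does not increase. By approximation, the same holds for data in $\mathcal H^0_0$. Solutions are therefore global when $s\ge0$.

If $s<0$, then $u(t)\in\mathcal H_0^{s+1}$ for almost every $t$ in the interval of existence. Restart the solution at such a time and use uniqueness. Since $s>-2$, at most two restarts bring it into $\mathcal H^0_0$, so it is global. ∎

## 5. Norm inflation below the threshold

### 5.1. The closed loop: Proof of Theorem 1.1

After a translation, we use only the bound $g(x)\lesssim|e^{ix}-1|^m$. If $m=\infty$, we may thus replace $m$ by a finite even number so large that $s$ is still below the corresponding $s_*$. In this section, implicit constants do not depend on $R$ or $N$.

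**Step 1.** *Parameters.* For a large integer $N$, choose the following values.

| Case | $K$ | $\eta_0$ | $\Lambda$ | $\Delta_0$ |
|---|---|---|---|---|
| $m=0$ | $1$ | $0$ | $N^5$ | $N^{5/2}$ |
| $m\ge2$, KP-II | $N^{1/(2m+1)}$ | $0$ | $KN^4$ | $KN^2$ |
| $m\ge2$, KP-I | $N^{1/(m+1)}$ | $(5\beta/\gamma)^{1/2}N^3$ | $K^2N^3$ | $K^2N$ |

In every case $K\le N^{1/3}$ and $\Lambda=N^5K^{-2m}\ge N^3$. With a small constant $c_0$ to be fixed, put
$$T=c_0/\Lambda,\qquad M=R^2T^{-1}N^sK^{-1-s},\qquad\Delta^{1/2}=R^3T^{-1}N^{2s}K^{-3/2-s}.$$
Since $s<s_*<-1$, as $N\to\infty$ we have
$$NTM=R^2(N/K)^{1+s}\to0,\qquad(\Delta/\Delta_0)^{1/2}=c_0^{-1}R^3(N^2/K)^{s-s_*}\to0.\tag{5.1}$$
We may therefore assume $\Delta\le\Delta_0$ and $T\le1/R$. Write $a=M(K\Delta)^{-1/2}=N^{-s}/R$.

**Step 2.** *Two free waves.* Take smooth $\psi_0,\psi_1\ge0$, supported in $(-2,2)$ and $(\frac14,2)$, and equal to $1$ on $[-1,1]$ and $[\frac12,1]$, respectively. Define
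$$W=\frac M{K\Delta}\sum_k\int\psi_0\Big(\frac{k-N}K\Big)\psi_0\Big(\frac{\eta-\eta_0}\Delta\Big)e^{i(kx+\eta y-t\omega)}\,d\eta,\qquad U=W+\overline W,$$
$$\varphi=\sum_k\int\psi_1\Big(\frac kK\Big)\psi_0\Big(\frac\eta\Delta\Big)e^{i(kx+\eta y-t\omega)}\,d\eta.$$
Then $\|U\|\sim a$, $\|U\|_\infty\lesssim M$ and $\|U_x\|_\infty\lesssim NM$. Also $\|\varphi\|\sim(K\Delta)^{1/2}$ and $\|\varphi_x\|_\infty\lesssim K^2\Delta$.

On the frequency boxes of $W$ and $\varphi$, respectively, we have for all $j\ge0$
$$|\partial_k^j(\omega-\omega(N,\eta_0))|\lesssim\Lambda K^{-j},\qquad|\partial_k^j\omega|\lesssim(K^5+\Delta^2/K)K^{-j}\lesssim\Lambda K^{-j}.\tag{5.2}$$
In the first two rows of the table this is immediate. In the third, $\partial_k\omega(N,\eta_0)=0$. The left side of the first bound is then $O(K^2N^3+N^2\Delta)$ for $j=0$, $O(KN^3+N\Delta)$ for $j=1$, and $O(N^{5-j})$ for $j\ge2$.

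Multiplication by $e^{ix}-1$ is a finite difference in $k$. So (5.2) gives $\|(e^{ix}-1)^jD^rU\|\lesssim N^rK^{-j}a$ on $[0,T]$. In particular,
$$\|BU\|^2\lesssim\|gD^{5/2}U\|^2+\|U\|_{3/2}^2\lesssim(N^5K^{-2m}+N^3)a^2\lesssim\Lambda a^2.\tag{5.3}$$

Next, $\langle U^2,\varphi_x\rangle=2\langle|W|^2,\varphi_x\rangle$. In Fourier variables this is $-i$ times the integral of $e^{-it\mathcal R}$ against a positive measure of mass comparable to $KM^2$. By (5.2), the resonance function satisfies $|\mathcal R|\lesssim\Lambda$. Hence, uniformly for small $c_0$,
$$\Big|\int_0^T\langle U^2,\varphi_x\rangle\,dt\Big|\gtrsim TKM^2.\tag{5.4}$$

**Step 3.** *Comparison in $L^2$.* Let $u$ solve (1.2) with $u_0=U(0)$. Then $\|u_0\|_s\lesssim N^sa=1/R$. Put $v=u-U$ and $F=-B^*Bu$. We have $\|v\|\lesssim a$ and
$$\frac12\frac d{dt}\|v\|^2=\langle F,v\rangle-\frac12\int U_xv^2-\langle UU_x,v\rangle.\tag{5.5}$$
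The first term on the right satisfies $\langle F,v\rangle=-\|Bu\|^2+\langle Bu,BU\rangle\le\frac14\|BU\|^2$. The other two are $O(NMa^2)$. By (5.3),
$$\sup_{[0,T]}\|v\|^2\lesssim(c_0+NTM)a^2.$$
Since $a^2\|\varphi_x\|_\infty\lesssim KM^2$, it follows that
$$\int_0^T|\langle u^2-U^2,\varphi_x\rangle|\,dt\lesssim(c_0+NTM)^{1/2}TKM^2.$$
Fix $c_0$ small and then take $N$ large. By (5.1), estimate (5.4) holds with $u$ in place of $U$.

**Step 4.** *Testing the equation.* As $\varphi$ is a free wave,
$$\frac d{dt}\langle u,\varphi\rangle=\langle F,\varphi\rangle+\frac12\langle u^2,\varphi_x\rangle.\tag{5.6}$$
Here $|\langle F,\varphi\rangle|\lesssim K^5\|u\|_s\|\varphi\|_{-s}$ and $TK^5\le1$. Integrating in time gives
$$TKM^2\lesssim K^{-s}(K\Delta)^{1/2}\sup_{[0,T]}\|u\|_s.$$
Thus $\sup_{[0,T]}\|u\|_s\gtrsim K^{1+s}TMa=R$. Replacing $R$ by a fixed large multiple of itself gives (1.3). ∎

### 5.2. Arbitrary dissipative forces: Proof of Theorem 1.3

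Assume $0\in I$. Choose a finite even $m\ge2$ for which $s<s_*$, and keep the parameters and waves above. Take $\chi\in C_c^\infty(I)$ equal to $1$ near $0$, and put
$$\widetilde U=\partial_x(\chi\partial_x^{-1}U),\qquad\widetilde\varphi=\partial_x(\chi\partial_x^{-1}\varphi),\qquad u_0=\widetilde U(0).$$

For every $j$, the function $1-\chi$ is a smooth multiple of $(e^{ix}-1)^j$, and $K$ is a positive power of $N$. Finite differences and (5.2) therefore show the following on $[0,T]$, for every $j$. Each space-time derivative of $\widetilde U-U$ has $L^2$ norm $O(N^{-j}a)$, and each one of $\widetilde\varphi-\varphi$ has $L^2$ norm $O(N^{-j}\|\varphi\|)$.

The same bounds then hold for the residuals $(\partial_t+i\omega)\widetilde U$ and $(\partial_t+i\omega)\widetilde\varphi$. The $L^\infty$ bounds of Step 2 persist by Leibniz' rule. Hence (5.4) holds for $\widetilde U,\widetilde\varphi$, and $\|u_0\|_s\lesssim1/R$.

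Both new functions are supported in $I\times\mathbb R$. So $\langle F,\widetilde\varphi\rangle=0$, and
$$\int_0^t\langle F,u-\widetilde U\rangle\,dt'=\int_0^t\langle F,u\rangle\,dt'=\tfrac12\big(\|u(t)\|^2-\|u_0\|^2\big)\le0.$$
The residuals add $O(N^{-j}a^2)$ to (5.5) and $O(N^{-j}\|u\|_s\|\varphi\|)$ to (5.6). Steps 3 and 4 thus apply to $\widetilde U,\widetilde\varphi$ and give (1.3). ∎

## 6. Stabilization and controllability results

### 6.1. Nonlinear stabilization: Proof of Theorem 1.2(2)

By Proposition 3.3, there is $T$ such that $\mathcal S(T)$ has norm at most $1/4$ on $\mathcal H^s_0$. For small $u_0$, the map (4.6) is a contraction for this $T$. It gives $\sup_{[0,T]}\|u\|_s\lesssim\|u_0\|_s$ and
$$\|u(T)\|_s\le\tfrac14\|u_0\|_s+C\|u_0\|_s^2\le\tfrac12\|u_0\|_s.$$
Iteration proves the claim. ∎

### 6.2. Observability: Linear result

**Proposition 6.1.** *For $r\in\mathbb R$ and $T>0$, uniformly in $\eta$ and for mean-zero $\phi$,*
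$$\|\phi\|_r^2\lesssim\int_0^T\|B\mathcal S(t)\phi\|_r^2\,dt.$$

*Proof.* Put $u=\mathcal S(t)\phi$. The energy identity, (2.4) and (3.9) show that the right side is $O(\|\phi\|_r^2)$, so we may take $\phi$ smooth. Averaging the same identity over its final time gives
$$\|\phi\|_r^2\lesssim\int_0^T\big(\|Bu\|_r^2+\|u\|_{r+1/2}^2\big)\,dt.\tag{6.1}$$

If the claim fails, there are $\eta_n$ and $\phi_n\rightharpoonup\phi$ with $\|\phi_n\|_r=1$ and $Bu_n\to0$ in $L^2(0,T;H^r)$. For each $k$, the equation gives
$$\widehat u_n(t,k)=e^{-it\omega(k,\eta_n)}\widehat\phi(k)+o(1)$$
uniformly on $[0,T]$. The sequence $u_n$ is bounded in $L^2_tH^{r+1}$, so (6.1) forces $\phi\ne0$. After passing to a subsequence, there are two cases.

If $|\eta_n|\to\infty$, the frequencies $\omega(k,\eta_n)$ for distinct $k$ separate. Hence $\int_0^Te^{it\omega(k,\eta_n)}u_n\,dt\rightharpoonup T\widehat\phi(k)e^{ikx}$. Since $Gu_n\to0$ and $Ge^{ikx}\ne0$ for $k\neq0$, we get $\phi=0$.

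If $\eta_n\to\eta$, then $v=\partial_xe^{-it\omega}\phi$ vanishes on $\{g>0\}\times(0,T)$ and solves $(\beta\partial_x^6+\partial_x\partial_t-\gamma\eta^2)v=0$. We use Holmgren's theorem for constant coefficients [Hö, Theorem 8.6.8]. It says that vanishing of a distributional solution propagates from a convex open set to a larger one, provided every characteristic line meeting the larger set meets the smaller. Here the characteristic lines are $t=\mathrm{const}$. So $v=0$ on $\mathbb R\times(0,T)$, and again $\phi=0$.

Both cases contradict $\phi\ne0$. ∎

### 6.3. Nonlinear controllability: Proof of Theorem 1.2(3)

Apply Proposition 6.1 to the adjoint semigroup, with $r=-s$, and integrate in $\eta$. By Hilbert space duality, as in [Li], the map $q\mapsto\int_0^T\mathcal S(T-t)B^*q\,dt$ has a bounded right inverse $\mathcal K:\mathcal H^s_0\to L^2(0,T;\mathcal H^s_0)$. Taking real parts, we may assume that $\mathcal K$ preserves real functions. For $u\in Y_T^{s,b}$, put
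$$q_u=\mathcal K\Big(u_1-\mathcal S(T)u_0+\frac12\int_0^T\mathcal S(T-t)\partial_x(u^2)\,dt\Big).$$

Let $\Psi(u)$ solve $(\partial_t+\mathcal A)v=B^*q_u-\frac12\partial_x(u^2)$ on $[0,T]$, with $v(0)=u_0$. Then $\Psi(u)(T)=u_1$. By (3.9) and (4.4),
$$\|\Psi(u)\|_{Y^{s,b}}+\|q_u\|_{L^2_t\mathcal H^s_0}\lesssim\|u_0\|_s+\|u_1\|_s+\|u\|_{Y^{s,b}}^2,$$
and the corresponding estimate holds for differences. For small data, $\Psi$ is thus a contraction on a ball of radius $O(\|u_0\|_s+\|u_1\|_s)$. Its fixed point is the required trajectory. ∎

## 7. Concluding remarks and perspectives

The endpoint $s=s_*$ remains open. The examples of Section 5 need strict inequality in (5.1). In the other direction, Lemma 3.1 loses a factor $N^\varepsilon$, and Proposition 4.2 uses $s>s_*$ to sum the dyadic blocks.

The sharpness statement concerns the scale $H^s_xL^2_y$. Our examples use large transverse frequencies, so additional regularity in $y$ may change the threshold. We have not determined it in that setting.
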